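# The KPZ equation on a tie: a finite-time formula and a duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the KPZ equation on an interval with two Robin boundaries, and on a ring, when the length of the domain grows linearly from zero. These are continuum, positive temperature versions of last passage percolation on a tie. We take positive boundary parameters and consider the height at the origin, with the explicit Gaussian contribution of the spatial mean of the noise removed. At every finite time, and on an interval of exponents, we express its moment generating function through a Gaussian average of Fredholm determinants. The formula contains a time-independent normalization, which is determined as a small-time limit. We deduce an identity in law that exchanges the expansion speeds $v$ and $1/v$, and a second one that exchanges the two boundary parameters.

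## 1 Introduction and main results

**Background.** Betea, Bouttier, Nejjar and Vuletić [BBNV] introduced last passage percolation on a *tie*: a strip with two reflecting walls, in which the parameters of the weights decay geometrically with depth. The decay makes the model a free boundary Schur measure, and they found its edge laws. The periodic analogue was treated in [BB]. These models are at zero temperature and are solved by free fermions.

At positive temperature, the one-point law of the KPZ equation is known on the line (see [ACQ]) and at the end of a half-line [BBCW, IMS]. We know of no finite-time formula in a bounded domain. Exact results there concern large-time cumulants [BD, BLD] or the zero temperature limit [BLL, O]. Growth on cones was studied numerically in [SRCC].

He and Wheeler [HW1, HW2] studied the $q$-Whittaker deformations of the periodic and free boundary measures. Extending identities of Imamura, Mucciconi and Sasamoto, they proved a symmetry between $q$ and the decay parameter, and they left asymptotics open. Here we carry out an asymptotic analysis as both parameters tend to $1$. It solves the KPZ equation in an expanding bounded domain.

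**Outline.** The results are stated below. Section 2 introduces the discrete measures and their growth model. Section 3 defines the limiting objects, and Section 4 contains the proofs.

**Main results.** Fix $v>0$. We consider the stochastic heat equation
$$\partial_\tau Z=\tfrac12\partial_x^2Z+Z\xi \tag{1.1}$$
in two geometries, labelled by $\beta$.

- *The tie* ($\beta=1$). The noise is white on the wedge $0\le x\le v\tau/2$. We impose $\partial_xZ=(u_1-\frac12)Z$ at $x=0$ and $\partial_xZ=-(u_2-\frac12)Z$ at $x=v\tau/2$. Throughout, $u_1,u_2>0$.
- *The ring* ($\beta=2$). Here $x\in\mathbb R$, and the noise satisfies $\xi(\tau,x+v\tau)=\xi(\tau,x)$ and is white on one period.

Start at time $\tau_0>0$ from the heat kernel $e^{-x^2/2\tau_0}/\sqrt{2\pi\tau_0}$. The spatial mean of the noise factors out of the solution (see Section 3):
$$Z(T,0)/Z(\tau_0,0)=e^{G}\,W_{\tau_0}(T).$$
Here $G$ is Gaussian and independent of $W_{\tau_0}(T)$, and $\mathbb Ee^{\theta G}=(T/\tau_0)^{\gamma(\theta)}$ with
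$$\gamma(\theta)=\frac{\theta(\theta-u_1-u_2)}{v}\ \ \text{(tie)},\qquad \gamma(\theta)=\frac{\theta(\theta-1-v)}{2v}\ \ \text{(ring)}.$$
As $\tau_0\to0$, $W_{\tau_0}(T)$ converges in $L^2$ to a positive variable $W(T)$ (Lemma 4.3). We study the height
$$h(T)=\log W(T)+T/24 .$$
Put $\theta_*=\min(1,v,2u_1,2u_2)$ for the tie and $\theta_*=\min(1,v)$ for the ring. For a trace class operator $H$ let
$$D(H)=\tfrac12\det(1+H)+\tfrac12\det(1-H)\ \ \text{(tie)},\qquad D(H)=\det(1-HH^*)\ \ \text{(ring)}.$$

**Theorem 1.1.** *Let $v>0$ and, for the tie, $u_1,u_2>0$. For $0<\theta<\theta_*$ and $T>0$ put*
$$M(\theta,T)=\theta\int_{\mathbb R}e^{\theta s}\,\mathbb E\big[1-D(\mathsf H_s)\big]\,ds,$$
*where $\mathsf H_s$ is the random Hankel operator of Section 3. Then $\mathcal C(\theta)=\lim_{T\to0}T^{-\gamma(\theta)}M(\theta,T)$ exists in $(0,\infty)$, and for every $T>0$*
$$\mathbb E\,e^{\theta h(T)}=\frac{M(\theta,T)}{\mathcal C(\theta)\,T^{\gamma(\theta)}}. \tag{1.2}$$
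*These values determine the law of $h(T)$.*

The formula has symmetries which are not visible in (1.1).

**Theorem 1.2.** *Let $T,v,u_1,u_2>0$. On the tie,*
$$h(T;v,u_1,u_2)\overset{d}{=}\frac1v\,h\Big(v^3T;\frac1v,\frac{u_1}v,\frac{u_2}v\Big),\qquad h(T;v,u_1,u_2)\overset d=h(T;v,u_2,u_1).$$
*On the ring, $h(T;v)\overset d=v^{-1}h(v^3T;1/v)$.*

Thus a power of the partition function of one continuum polymer is, in law and up to a constant factor, the partition function of another.

**Theorem 1.3.** *(i) On the ring, $\mathbb E\,W(T)^v=e^{(v^3-v)T/24}$ for all $T,v>0$.*

*(ii) Under the assumptions of Theorem 1.1 there is $c>0$, depending on $\theta$ and the parameters, such that*
$$\mathbb E\,W(T)^\theta\sim c\,T^{\beta-5/2-\gamma(\theta)}e^{(\theta^3-\theta)T/24}\qquad(T\to\infty).$$

Formally, $v\to\infty$ gives the equation in an unbounded domain, and the dual limit is a thin tie at zero temperature. Theorem 1.2 can therefore be read as a finite-$v$ form of the coincidence, found in [IMS], between the KPZ equation and the edge laws of periodic and free boundary Schur measures. We do not take these limits here. We also do not evaluate $\mathcal C(\theta)$ in closed form, and we do not treat domains of constant length.

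## 2 A growth model interpretation

Write $(q)_k=(q;q)_k$, and let $oc(\lambda)$ be the number of odd columns of a partition $\lambda$. For interlacing partitions put
$$P_{\lambda/\mu}(x)=x^{|\lambda|-|\mu|}\prod_i\frac{(q)_{\lambda_i-\lambda_{i+1}}}{(q)_{\lambda_i-\mu_i}(q)_{\mu_i-\lambda_{i+1}}},\qquad b_\lambda=\prod_i\frac1{(q)_{\lambda_i-\lambda_{i+1}}},\qquad Q_{\lambda/\mu}=\frac{b_\lambda}{b_\mu}P_{\lambda/\mu}.$$
These skew $q$-Whittaker polynomials extend to several variables by branching. Fix $n\ge2$, $\alpha>v$ and $0<\varepsilon\le1$, and set
$$q=e^{-\varepsilon},\qquad t=q^v,\qquad a_i=q^{u_i},\qquad x_i=q^{\alpha/2}t^{i/n}\ \ (i\in\mathbb Z),\qquad \mathbf x=(x_0,\dots,x_{n-1}).$$
Following [HW1, HW2], let $\mathbb M_\alpha$ be the probability measure on pairs $(\mu,\lambda)$ with weight
$$a_1^{oc(\lambda)}b_\lambda\,P_{\lambda/\mu}(\mathbf x)\,t^{|\mu|/2}(a_2/\sqrt t)^{oc(\mu)}\ \ \text{(tie)},\qquad t^{|\mu|}P_{\lambda/\mu}(\mathbf x)Q_{\lambda/\mu}(\mathbf x)\ \ \text{(ring)}. \tag{2.1}$$
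The total mass is finite, as Section 4.1 also shows. With $q=0$ and equal variables, the first weight is the upwards measure of [BBNV] with boundary label $aa$.

Write $V\sim\mathrm{Geom}_q(z)$ if $\mathbb P(V=k)=(z;q)_\infty z^k/(q)_k$. Let $\chi\sim\mathrm{Geom}_q(q)$ be independent of everything else, so that $\mathbb P(\chi\le k)=(q)_\infty/(q)_k$. Define
$$N(\rho)=\frac1{(1-e^{-\rho})(1-e^{-v\rho})}-1 .$$

**Theorem 2.1.** *Let $X_1,X_2,\dots$ be independent Gaussian variables, real for the tie and circular complex for the ring, with $\mathbb E|X_k-\mathbb EX_k|^2=kN(\varepsilon k)$ and*
$$\mathbb EX_k=\frac{q^{k\alpha/2}}{(1-q^k)(1-t^{k/n})}+(2-\beta)\Big[(a_1^k+a_2^k)\big(1+N(\varepsilon k)\big)-\mathbf 1_{k\ \mathrm{even}}N(\varepsilon k/2)\Big]. \tag{2.2}$$
*Put*
$$\varphi(w)=\sum_{j\in\mathbb Z}\varphi_jw^j=\exp\sum_{k\ge1}\frac{X_kw^k-\overline{X_k}w^{-k}}k,\qquad H_\ell=(\varphi_{\ell+\beta-1+i+j})_{i,j\ge0}.$$
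*Then $\mathbb M_\alpha(\lambda_1+\chi\le\ell)=\mathbb E\,D(H_\ell)$ for every odd $\ell\ge1$.*

The growth model lives on sites $(r,p)$ with *level* $r\ge0$ and $p\equiv r\pmod 2$. The position $p$ lies in $\{0,\dots,n\}$ for the tie and in $\mathbb Z/2n\mathbb Z$ for the ring. The *parents* of $(r,p)$ are the sites among $(r+1,p\pm1)$.

Put $\alpha_r=\alpha+vr/n$. The *shape* of a bulk site is $\alpha_r$. On the walls $p=0$ and $p=n$ of the tie it is $\alpha_r/2+u_1$ and $\alpha_r/2+u_2-v/2$ respectively. The rule is
$$L(r,p)=\max_{\text{parents}}L+J(r,p)+V(r,p), \tag{2.3}$$
where $V(r,p)\sim\mathrm{Geom}_q(q^{\text{shape}})$. On the walls $J=0$. In the bulk,
$$\mathbb P(J=j)\propto\frac{q^{j(j+d)}}{(q)_j(q)_{j+d}(q)_{m-j}},\qquad 0\le j\le m, \tag{2.4}$$
where $d$ is the absolute difference of the two parent values and $m$ is their minimum minus $L(r+2,p)$. Given the deeper levels, all variables $J,V$ on level $r$ are independent.

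**Proposition 2.2.** *There is a field $L$ obeying (2.3) such that, for every even $r$, $L(r,0)$ has the law of $\lambda_1$ under $\mathbb M_{\alpha_r}$.*

*Proof.* Use the coordinates $(i,j)=(\frac{r+p}2,\frac{r-p}2)$. Consider a lattice path with one site at each position, and place a partition on each of its sites. An edge from $\lambda$ at $(i,j)$ to $\mu$ at $(i+1,j)$ has weight $P_{\lambda/\mu}(x_i)$. An edge from $\lambda$ at $(i,j)$ to $\nu$ at $(i,j+1)$ has weight $Q_{\lambda/\nu}(x_j)$.

On the tie, include the two wall factors of (2.1). On the ring, lift one period of the path to $\mathbb Z^2$ and include $t^{|\cdot|}$ at its initial site. The choice of that site is immaterial, because $x_{i+n}=tx_i$. The path descending straight from $(r,0)$ then carries $\mathbb M_{\alpha_r}$.

The row insertion $q$-RSK dynamics of Matveev and Petrov [MP, §6] realizes the skew Cauchy identity, and its first part evolves by (2.3)–(2.4). That is, with $V\sim\mathrm{Geom}_q(xy)$,
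$$\sum_{\lambda:\lambda_1=l}P_{\lambda/\mu}(x)Q_{\lambda/\nu}(y)=\sum_\kappa Q_{\mu/\kappa}(y)P_{\nu/\kappa}(x)\frac{\mathbb P(\max(\mu_1,\nu_1)+J+V=l)}{(xy;q)_\infty}.$$
At a wall (compare [BBC]), the substitution $\kappa_i=\nu_i+\nu_{i+1}-\lambda_{i+1}$ gives, with $V\sim\mathrm{Geom}_q(ax)$,
$$\sum_{\lambda:\lambda_1=l}a^{oc(\lambda)}b_\lambda P_{\lambda/\nu}(x)=\frac{\mathbb P(\nu_1+V=l)}{(ax;q)_\infty}\sum_\kappa a^{oc(\kappa)}b_\kappa Q_{\nu/\kappa}(x).$$
At $p=n$ we use this with $(a,x)=(a_2/\sqrt t,\sqrt t\,x_j)$, multiplied by $t^{|\nu|/2}/b_\nu$.

Now flip a site of the path from $(r+2,p)$ to $(r,p)$. Sample the new first part by (2.3), and the other parts from their conditional law given this part and the neighbouring partitions. By the two identities, the flip maps the normalized measure of the old path to that of the new one. In particular, the marginal at a site does not depend on the path through it.

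Apply the flips level by level to the zigzag paths on two consecutive levels. Kolmogorov's extension theorem gives the field. ∎

## 3 Definition of the limiting objects

**The solution.** Let $I=[0,v/2]$ for the tie and $I=\mathbb R/v\mathbb Z$ for the ring. Let $\mathsf p_\sigma$ be the heat kernel of $\frac12\partial_y^2$ on $I$, with Neumann conditions for the tie. Put $A_1=u_1-\frac12$ and $A_2=u_2-\frac{1+v}2$ for the tie, and $A_1=A_2=0$ for the ring.

The substitution $Z(\tau,x)=(2\pi\tau)^{-1/2}e^{-x^2/2\tau}\mathcal Z(\tau,x/\tau)$ turns (1.1) into
$$\partial_\tau\mathcal Z=\frac1{2\tau^2}\partial_y^2\mathcal Z+\tau^{-1/2}\mathcal Z\xi,$$
with $\xi$ now white on $(0,\infty)\times I$. On the tie, the inward derivatives at the two walls are $\tau A_i\mathcal Z$. We take the mild form as the definition:
$$\mathcal Z(\tau,y)=|I|\int_I\mathsf p_{\frac1{\tau_0}-\frac1\tau}(y,y')\,\varpi(dy')+\int_{\tau_0}^\tau\!\!\int_I\mathsf p_{\frac1s-\frac1\tau}(y,y')\,\mathcal Z(s,y')\,\mathcal V(ds,dy'), \tag{3.1}$$
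$$\mathcal V(ds,dy)=s^{-1/2}\xi(ds,dy)-(A_1\delta_0+A_2\delta_{v/2})(dy)\,\frac{ds}{2s}.$$
Here $\varpi$ is a probability measure on $I$; Section 1 uses the uniform one. The iteration of (3.1) converges in $L^2$ as usual, since $\mathsf p_\sigma\le C(1+\sigma^{-1/2})$.

Let $\mathcal V^\circ$ be $\mathcal V$ minus its spatial average, and let $f$ solve (3.1) with $\mathcal V^\circ$ in place of $\mathcal V$. Itô's formula gives
$$\mathcal Z(T,y)=e^{G_0-\frac12\operatorname{Var}G_0}\,(\tau_0/T)^{(A_1+A_2)/v}f(T,y),\qquad G_0=\frac1{|I|}\int_{\tau_0}^T\!\!\int_Is^{-1/2}\xi(ds,dy).$$
The variable $G_0$ is independent of $f$ and has variance $|I|^{-1}\log(T/\tau_0)$. Hence
$$\mathbb E\,\mathcal Z(T,0)^\theta=(T/\tau_0)^{\gamma(\theta)+\theta/2}\,\mathbb Ef(T,0)^\theta. \tag{3.2}$$
For uniform $\varpi$ we have $W_{\tau_0}(T)=f(T,0)$.

**The operator.** Put
$$\mathfrak m(\rho)=\frac{2\theta}\beta\rho N(\rho)+(2-\beta)\Big[(e^{-u_1\rho}+e^{-u_2\rho})\big(1+N(\rho)\big)-\tfrac12N(\rho/2)\Big].$$
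Let $B,B'$ be independent Brownian motions. On the strip $|\Re\zeta|<\theta_*/2$ define the Gaussian analytic function
$$\begin{aligned}\Psi(\zeta)=\frac{T\zeta^3}6&+2\int_0^\infty(\sinh\rho\zeta-\rho\zeta)\Big(\mathfrak m(\rho)\frac{d\rho}\rho+\sqrt{\tfrac{N(\rho)}{\beta\rho}}\,dB_\rho\Big)\\&+2\mathrm i(\beta-1)\int_0^\infty(\cosh\rho\zeta-1)\sqrt{\tfrac{N(\rho)}{\beta\rho}}\,dB'_\rho .\end{aligned} \tag{3.3}$$
For $0<\delta<\theta_*/2$ set
$$\mathcal A(s)=\int_{\delta+\mathrm i\mathbb R}e^{\Psi(\zeta)-s\zeta}\frac{d\zeta}{2\pi\mathrm i}.$$
By (4.5) below, this integral converges and does not depend on $\delta$. Without the integrals in (3.3), $\mathcal A$ would be a rescaled Airy function. The operator $\mathsf H_s$ acts on $L^2(0,\infty)$ with kernel $\mathcal A(s+x+y)$.

## 4 Proofs

We compute $\mathbb E\,q^{-\theta L}$ at two levels of the growth model in two ways: from Theorem 2.1, and from the dynamics. The divergent contribution of the deep part of the tie is common to both levels and cancels. Constants $C,c>0$ may depend on the fixed parameters.

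### 4.1 The exact formula

**Lemma 4.1.** *Let $\varphi$ be analytic on $1\le|w|\le e^{\varepsilon\delta}$ and unimodular on $|w|=1$, with real coefficients if $\beta=1$. Put $H=(\varphi_{m+i+j})_{i,j\ge0}$ and*
$$K=\frac{e^{-\varepsilon\delta m}}{2\pi\varepsilon}\int_{-\pi}^\pi|\varphi(e^{\varepsilon\delta+\mathrm i\vartheta})|\,d\vartheta .$$
*Then $\|H\|_1\le CK$ and $|1-D(H)|\le C\min(K,K^2)$, where $C$ depends only on $\delta$.*

*Proof.* Cauchy's formula writes $H$ as an integral of the rank one matrices $(w^{-i-j})$ over $|w|=e^{\varepsilon\delta}$. Each has trace norm $(1-e^{-2\varepsilon\delta})^{-1}$, which gives the first bound. The Fredholm series of $D$ has no linear term, so the second bound follows when $K\le1$.

Let $K>1$. Since $|\varphi|=1$ on the unit circle, $H$ is a contraction. For the ring this gives $0\le D\le1$.

For the tie, $H$ is real symmetric. Use $1+y\le e^{y-y^2/4}$ on $[-1,1]$, together with $\operatorname{tr}H^2=\sum_j(j+1)\varphi_{m+j}^2$ and $|\varphi_{m+j}|\le\varepsilon Ke^{-\varepsilon\delta j}$. We get
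$$0\le\det(1\pm H)\le\exp\sum_{j\ \mathrm{even}}\Big(|\varphi_{m+j}|-\frac{j+1}4\varphi_{m+j}^2\Big)\le\exp\sum_{j\ \mathrm{even}}\min\Big(\varepsilon Ke^{-\varepsilon\delta j},\frac1{j+1}\Big).$$
The last sum is at most $1+\frac12\int_0^\infty\min(Ke^{-\delta y},1/y)\,dy\le C+\log K$. ∎

*Proof of Theorem 2.1.* We first derive matrix integrals, which are forms of the contour formulas of [HW1, HW2]. We then linearize them by Gaussian integration. Murthy [Mu] combined this step with the Borodin–Okounkov identity for unitary matrix models in gauge theory.

Let $\widehat P_\lambda(U)$ be the Hall–Littlewood polynomial with parameter $q$, indexed by the conjugate of $\lambda$, evaluated at the eigenvalues of an $\ell\times\ell$ matrix $U$. It vanishes unless $\lambda_1\le\ell$. For unitary $U$ and $0<z<1$, the Pieri, Cauchy, Littlewood and orthogonality relations [Mac, III.3–5, VI.9] read
$$\widehat P_\mu(U)\prod_{i=0}^{n-1}\det(1+x_iU)=\sum_\lambda P_{\lambda/\mu}(\mathbf x)\widehat P_\lambda(U),\qquad \sum_\mu\frac{t^{|\mu|}}{b_\mu}|\widehat P_\mu(U)|^2=\frac{\det(1-qt\,U\otimes\overline U)}{\det(1-t\,U\otimes\overline U)},$$
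$$\sum_\mu a^{oc(\mu)}\widehat P_\mu(zU)=\frac{\det(1+azU)\det(1-qz^2\Lambda^2U)}{\det(1-z^2S^2U)},\qquad \mathbb E_{U(\ell)}\frac{\widehat P_\lambda(U)\widehat P_\mu(\overline U)}{\det(1-q\,U\otimes\overline U)}=\frac{\delta_{\lambda\mu}\,b_\lambda}{(q)_{\ell-\lambda_1}}.$$
We also need the following integral, a version of those in [V]:
$$\mathbb E_{O(\ell)}\frac{\widehat P_\lambda(U)\det(1+aU)}{\det(1-qS^2U)}=\frac{a^{oc(\lambda)}b_\lambda}{(q)_{\ell-\lambda_1}}. \tag{4.1}$$

To prove it, pair $\widehat P_\lambda$ with the Littlewood identity. Expand $1/\det(1-z^2S^2U)$ as the sum of the Schur polynomials $s_\eta(zU)$ over partitions $\eta$ with even parts, and let $z\uparrow1$. The right side of (4.1) is then the sum, over these $\eta$, of the Schur coefficients of the smooth class function
$$F(U)=\frac{\widehat P_\lambda(U)\det(1+a\overline U)\det(1-q\Lambda^2\overline U)}{\det(1-q\,U\otimes\overline U)}.$$
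Adding $2k$ rows of length $\ell$ to $\lambda$ leaves that right side unchanged and multiplies $F$ by $(\det U)^{2k}$. Letting $k\to\infty$, we may therefore sum over all even signatures $\eta$. This sum is $\mathbb E_{O(\ell)}F$, because $\mathbb E_{O(\ell)}s_\eta=\mathbf 1_{\eta\text{ even}}$. On $O(\ell)$ we have $U\otimes\overline U=S^2U\oplus\Lambda^2U$, and (4.1) follows.

Let $\Xi_\ell$ be the sum over $\lambda_1\le\ell$ of the weight (2.1) divided by $(q)_{\ell-\lambda_1}$. Put $s_k=1-(1-q^k)(1-t^k)$. Combining the five identities and replacing $U$ by $-U$ gives
$$\Xi_\ell=\mathbb E\exp\sum_{k\ge1}\frac\beta k\Big(\frac{s_k}2|\operatorname{tr}U^k|^2-c_k\Re\operatorname{tr}U^k\Big). \tag{4.2}$$
The average is over $O(\ell)$ for the tie and over $U(\ell)$ for the ring, and
$$c_k=\sum_{i=0}^{n-1}x_i^k+(2-\beta)\Big[a_1^k+a_2^k-\mathbf 1_{k\ \mathrm{even}}\big(q^{k/2}+t^{k/2}+(qt)^{k/2}\big)\Big].$$

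Since $0<s_k<1$, the integrand in (4.2) is the mean of $\exp(-\beta\sum_k\Re(X_k\operatorname{tr}U^k)/k)$ over independent Gaussian $X_k$ with means $c_k$ and variances $ks_k$. These $X_k$ decay exponentially almost surely. For such a sequence and odd $\ell$, the group average is
$$\mathbb E\exp\Big(-\beta\sum_k\frac{\Re(X_k\operatorname{tr}U^k)}k\Big)=\exp\Big(\sum_k\frac{\beta|X_k|^2}{2k}-(2-\beta)\sum_{k\ \mathrm{even}}\frac{X_k}k\Big)D(H_\ell). \tag{4.3}$$
For $U(\ell)$ this is the Geronimo–Case–Borodin–Okounkov identity [BO]. For $O(\ell)$ it is the mean, over the two components, of the Toeplitz±Hankel identities of Basor and Ehrhardt [BE].

The exponential on the right of (4.3) has a finite Gaussian mean $\mathcal N$. Absorb it into the law of the $X_k$. The variances become $ks_k/(1-s_k)=kN(\varepsilon k)$. The means become $(c_k-(2-\beta)\mathbf 1_{k\ \mathrm{even}}s_k)/(1-s_k)$, which equals (2.2). Thus $\Xi_\ell=\mathcal N\,\mathbb ED(H_\ell)$.

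For $0<\delta<\theta_*/2$, $\mathbb E|\varphi|$ is bounded on $|w|=e^{\varepsilon\delta}$. So Lemma 4.1 gives $\mathbb ED(H_\ell)\to1$ as $\ell\to\infty$. By monotone convergence the total mass of (2.1) is $(q)_\infty\mathcal N$, and the theorem follows. ∎

### 4.2 Asymptotics of the formula

In our regime the variance of $\varepsilon\lambda_1$ is expected to diverge logarithmically, so we isolate the divergence as a Gaussian factor. Put $g=2\varepsilon\sum_k\Re X_k$. By (2.2), $\mathbb Ee^{\theta g}$ depends on $\alpha$ only through the factor $e^{\theta\mathfrak c(\alpha)}$, where
$$\mathfrak c(\alpha)=2\varepsilon\sum_{k\ge1}\frac{q^{k\alpha/2}}{(1-q^k)(1-t^{k/n})}.$$

**Proposition 4.2.** *Let $0<\theta<\theta_*$. If $n\to\infty$, $n\varepsilon\to0$ and $4n/(v\alpha)\to T\in(0,\infty)$, then*
$$\frac{\mathbb E_{\mathbb M_\alpha}q^{-\theta(\lambda_1+\chi)}}{\mathbb Ee^{\theta g}}\longrightarrow M(\theta,T).$$
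*The integral defining $M$ converges absolutely.*

*Proof.* Let $\ell(s)$ be the least odd integer with $\varepsilon\ell(s)\ge s$. Up to a factor $1+O(\varepsilon)$, the numerator equals $\theta\int e^{\theta s}\,\mathbb M_\alpha(\lambda_1+\chi>\ell(s))\,ds$. The range $\ell(s)<0$ contributes at most $1$. This is negligible, because $\mathbb Eg\ge(cn-C)/\varepsilon$.

Let $\widetilde{\mathbb E}$ denote expectation under the law tilted by $e^{\theta g}$. By Theorem 2.1 and the shift $s\mapsto s+g$, it remains to find the limit of
$$\theta\int_{\mathbb R}e^{\theta s}\,\widetilde{\mathbb E}\Big[\mathbf 1_{\ell(s+g)>0}\big(1-D(H_{\ell(s+g)})\big)\Big]ds. \tag{4.4}$$
The indicator tends to $1$ in probability, since $\widetilde{\mathbb E}e^{-\theta g}=1/\mathbb Ee^{\theta g}\to0$.

Write $\rho=\varepsilon k$. The tilt adds $2\theta\rho N(\rho)/\beta$ to the mean of $X_k$. Up to a constant phase, which occurs only for the ring and does not affect $D$, we have $\varphi(e^{\varepsilon\zeta})=e^{g\zeta+\Psi_\varepsilon(\zeta)}$ with
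$$\Psi_\varepsilon(\zeta)=\sum_k\frac2k\Big[\Re X_k\,(\sinh\rho\zeta-\rho\zeta)+\mathrm i\,\Im X_k\,(\cosh\rho\zeta-1)\Big].$$
Split $\Psi_\varepsilon=\Psi^{(1)}_\varepsilon+\Psi^{(2)}_\varepsilon$, where $\Psi^{(1)}_\varepsilon$ is the contribution of the first term of (2.2). For fixed $\zeta$,
$$\Psi^{(1)}_\varepsilon(\zeta)=\frac{n\zeta^3}{3v}\,\varepsilon\sum_ke^{-\rho\alpha/2}\big(1+O(\rho e^{C\rho})\big)\longrightarrow\frac{T\zeta^3}6 .$$
Realize the centered $X_k$ through the increments of $B,B'$ on $[\varepsilon(k-1),\varepsilon k]$. Then $\Psi^{(2)}_\varepsilon(\zeta)$ is a Riemann sum, and it converges in $L^2$ to $\Psi(\zeta)-T\zeta^3/6$.

We next bound these functions on $\zeta=\delta+\mathrm i\omega$, for $|\omega|\le\pi/\varepsilon$ and $0<\delta<\theta_*/2$. We have
$$\Re(\sinh\rho\zeta-\rho\zeta)=(\sinh\rho\delta-\rho\delta)-\sinh\rho\delta\,(1-\cos\rho\omega),\qquad \Im\cosh\rho\zeta=\sinh\rho\delta\,\sin\rho\omega .$$
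The means entering $\Psi^{(2)}_\varepsilon$ are $O((1+\rho^{-2})e^{-\theta_*\rho/2})$, and $N(\rho)=O((1+\rho^{-2})e^{-\theta_*\rho})$. Hence the mean and the variance of $\Re\Psi^{(2)}_\varepsilon$ are both bounded in absolute value by
$$C+C\varepsilon\sum_k\min(\rho^{-2},\omega^2)\le C(1+|\omega|).$$
For each $j\ge1$ this gives, first for $\Psi^{(2)}_\varepsilon$ and then for its limit,
$$\big\|e^{\Psi^{(2)}_\varepsilon(\zeta)}\big\|_{L^j},\ \ \big\|e^{\Psi(\zeta)-T\zeta^3/6}\big\|_{L^j}\le e^{C_j(1+|\omega|)}. \tag{4.5}$$

All coefficients in $\Psi^{(1)}_\varepsilon$ are positive. Keeping only $\rho\le\min(1/n,\pi/|\omega|)$ in the negative part, we obtain
$$\Re\Psi^{(1)}_\varepsilon\le C-\frac{2\delta n}v\,\varepsilon\sum_ke^{-\rho\alpha/2}\,\frac{1-\cos\rho\omega}{\rho^2}\le C-c\min(\omega^2,n|\omega|).$$
So $\|e^{\Psi_\varepsilon(\zeta)}\|_{L^4}\le Ce^{-|\omega|}$ for large $n$. Consequently $K_\varepsilon=\frac1{2\pi}\int|e^{\Psi_\varepsilon}|\,d\omega$ is bounded in $L^4$. Moreover $e^{\Psi_\varepsilon}\mathbf 1_{|\omega|\le\pi/\varepsilon}\to e^\Psi$ in $L^1(d\omega)$, in probability.

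Embed $\ell^2$ in $L^2(0,\infty)$ by step functions of mesh $\varepsilon$. The vectors $\sqrt\varepsilon\,(e^{-\varepsilon j\zeta})_{j\ge0}$ converge to $e^{-x\zeta}$. The rank one representation in Lemma 4.1 then shows that $H_{\ell(s+g)}$, with the constant phase removed, converges to $\mathsf H_s$ in trace norm, in probability. The same lemma gives
$$|1-D(H_{\ell(s+g)})|\le C\min\big(K_\varepsilon e^{-\delta s},K_\varepsilon^2e^{-2\delta s}\big). \tag{4.6}$$
Choose $\theta/2<\delta<\min(\theta,\theta_*/2)$. Then (4.6) justifies the interchange of integrals leading to (4.4), and also the passage to the limit in it. ∎

### 4.3 The tip of the tie

**Lemma 4.3.** *Let $f$ solve (3.1) with $\mathcal V^\circ$. As $\tau_0\to0$, $f(T,0)$ converges in $L^2$, uniformly in $\varpi$, to a limit $W(T)$ which does not depend on $\varpi$. Moreover $W(T)>0$ almost surely, and $W(T)\to1$ in $L^2$ as $T\to0$.*

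*Proof.* Write $\|F\|=\sup_y\|F(y)\|_{L^2}$, and $\bar F$ for the spatial average. We have $|\mathsf p_\sigma-|I|^{-1}|\le Ck(\sigma)$ with $k(\sigma)=\sigma^{-1/2}e^{-c\sigma}$.

Let $\mathcal KF$ be the last term of (3.1) with integrand $F$, noise $\mathcal V^\circ$ and lower limit $\tau_1$. For $\tau\le1$, the Itô isometry and the Cauchy–Schwarz inequality give
$$\|(\mathcal KF-\overline{\mathcal KF})(\tau)\|^2\le C\int_{\tau_1}^\tau k\big(\tfrac1s-\tfrac1\tau\big)\|F(s)\|^2\frac{ds}s. \tag{4.7}$$
Because $\mathcal V^\circ$ annihilates constants,
$$\|\overline{\mathcal KF}(\tau)\|\le C\Big(\int_{\tau_1}^\tau\|F-\bar F\|^2\frac{ds}s\Big)^{1/2}+C\int_{\tau_1}^\tau\|F-\bar F\|\frac{ds}s. \tag{4.8}$$

Consider any solution $f$ on $[\tau_1,\tau_*]$, where $\tau_*\le1$, with adapted initial data $f_1$. Let $E(\tau)$ be the heat evolution of $f_1-\bar f_1$, so that $\|E(\tau)\|\le C\|f_1\|e^{-c(1/\tau_1-1/\tau)}$. Put $S=\sup_\tau\|f-E\|$. Then (4.7) gives
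$$\|(f-E-\bar f)(\tau)\|\le C\big(S\sqrt\tau+\|f_1\|\tau_1/\sqrt\tau\big).$$
Insert this in (4.8) and use $\int_{\tau_1}^1e^{-c(1/\tau_1-1/s)}ds/s\le C\tau_1$. We find
$$\|f(\tau)-E(\tau)-\bar f_1\|\le C\big(S\sqrt\tau+\|f_1\|\sqrt{\tau_1}\big).$$
Fix $\tau_*$ so small that $C\sqrt{\tau_*}\le\frac12$. Then $S\le C(\|\bar f_1\|+\|f_1\|\sqrt{\tau_1})$, and therefore
$$\|f(\tau)-E(\tau)-\bar f_1\|\le C\big(\sqrt\tau\,\|\bar f_1\|+\sqrt{\tau_1}\,\|f_1\|\big). \tag{4.9}$$

For the solution started from $\varpi$, take $1/\tau_1=1/\tau_0-1$. On $[\tau_0,\tau_1]$ the heat flow runs for unit time and the noise has strength $O(\sqrt{\tau_0})$. The iteration series gives $\|f(\tau_1)-|I|\mathsf p_1\varpi\|\le C\sqrt{\tau_0}$. By (4.9), $\|f(\tau)\|\le C$ and $\|\bar f(\tau)-1\|\le C\sqrt\tau$ on $[\tau_1,\tau_*]$.

Now take two such solutions, both with $\tau_1\le\tau'$, and apply (4.9) to their difference from time $\tau'$. At any fixed $\tau\le\tau_*$ the difference has norm $O(\sqrt{\tau'})$. This proves the convergence, and the limit satisfies $\|f(\tau)-1\|\le C\sqrt\tau$. For $T>\tau_*$, use that the linear evolution on $[\tau_*,T]$ is bounded in $\|\cdot\|$.

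Solutions are nonnegative, for instance by Lemma 4.5 below. By comparison with spatially constant shifts, shifting $\xi$ by a bounded function supported away from $\tau=0$ changes $W(T)$ by a factor bounded above and below. So $\{W(T)>0\}$ is invariant under a dense set of Cameron–Martin shifts, and has probability $0$ or $1$. Finally $\mathbb EW(T)>0$, since the mean solves a heat equation and is near $1$ at small times. ∎

### 4.4 From the growth model to the KPZ equation

Fix $0<\tau_0<T'<T$ and $0<\theta<1$. Take $\alpha=4n/(vT)$, and assign to the site $(r,p)$ the coordinates
$$\tau=\frac{4n}{v\alpha_r},\qquad y=\frac{vp}{2n}.$$
Choose an even level $r'$ and a level $R$ whose times tend to $T'$ and $\tau_0$ as $n\to\infty$. For large $n$, all shapes exceed $4$ and $R-r'\ge n$.

Let $w(r,p)$ be independent inverse gamma variables with the shapes of Section 2. For a probability vector $\varpi$ on level $R$, define the polymer partition function
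$$Z_\varpi(r)=\sum_p\varpi(p)\sum_{\text{paths }(R,p)\to(r,0)}\ \prod_{\text{sites of the path}}w .$$
Put $Y(r,p)=\varepsilon^{-r}q^{-L(r,p)}$. The degeneration of (2.3) to this polymer is due to [MP]. We need a version which is uniform in the data coming from deeper levels.

**Lemma 4.4.** *Fix a large $n$. There are a $\sigma$-field $\mathcal G$, and $\mathcal G$-measurable $\Sigma>0$ and $\varpi$, such that for $r\in\{0,r'\}$*
$$\mathbb E\big[Y(r,0)^\theta\mid\mathcal G\big]=\Sigma^\theta\big(\mathbb E_wZ_\varpi(r)^\theta+o(1)\big)\qquad(\varepsilon\to0),$$
*with a deterministic bound on the error.*

*Proof.* Put $w^\varepsilon=\varepsilon q^{-V}$. At a site of shape $a$ and for $s<a$,
$$\mathbb E(w^\varepsilon)^s=\varepsilon^s\frac{(q^a;q)_\infty}{(q^{a-s};q)_\infty}\longrightarrow\frac{\Gamma(a-s)}{\Gamma(a)}.$$
So $w^\varepsilon\to w$ in law with bounded second moments, and $\varepsilon V\to\infty$ in probability.

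Put $\Delta=\varepsilon J-\log(1+q^d)$ in the bulk and $\Delta=0$ on the walls. The rule (2.3) becomes
$$Y(r,p)=w^\varepsilon e^{\Delta}\sum_{\text{parents}}Y .$$
Writing $\Delta_j$ for the value of $\Delta$ when $J=j$, (2.4) gives
$$\frac{\mathbb P(J=j)}{\mathbb P(J=j+1)}=\frac q{1-q^{m-j}}\Big(1+\frac{1-qe^{-\Delta_j}}{q^{2j+d+2}}\Big).$$
Fix $\iota>0$ and let $\varepsilon$ be small. If $\Delta_j\ge\iota$, the ratio is at least $q(2-e^{-\iota})>1$. If $\Delta_j\le-\iota$, then $q^{-j}\le2$, and for large $\varepsilon m$ the ratio is at most $(2-qe^\iota)/(1-2q^m)<1$.

It follows that $e^\Delta$ has bounded conditional moments of every positive order. It also follows that $\Delta\to0$ in probability, uniformly in $d$, when $\varepsilon m\to\infty$.

Let $\mathcal G$ be generated by the levels deeper than $R$ and the variables $J$ on level $R$. Write $Y(R,p)=\Sigma\,\varpi(p)\,w^\varepsilon(R,p)$. The variables $V$ on levels at most $R$ are independent of $\mathcal G$. At a bulk site of level less than $R$, $m$ is at least the smaller of the $V$'s of its parents. Hence the sum of $|\Delta|$ over these finitely many sites tends to $0$ in conditional probability, uniformly in the conditioning. Expanding $Y(r,0)$ over paths and applying the Cauchy–Schwarz inequality finishes the proof. ∎

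Put $\bar w_r=2/(\alpha_r-1)$.

**Lemma 4.5.** *If $\varpi_n\to\varpi$ weakly on $I$, then $\beta n\,Z_{\varpi_n}(r')/\prod_{r=r'}^R\bar w_r$ is bounded in $L^2$ and converges in law to the solution $\mathcal Z(T',0)$ of (3.1). The same holds with $(0,T)$ in place of $(r',T')$.*

*Proof.* We follow the chaos expansion method of [AKQ]. Let $\deg(p)\in\{1,2\}$ be the number of parents, and put $\hat w=\deg\cdot\,w/\bar w_r$. Let $S_r$ be the walk which starts at $(r',0)$ and steps to a uniformly chosen parent. The variable in the statement is
$$\beta n\,\mathbb E_S\Big[\frac{\varpi_n(S_R)}{\deg(S_R)}\prod_{r=r'}^R\hat w(r,S_r)\Big].$$
In the bulk, $\hat w$ has mean $1$ and variance $1/(\alpha_r-2)$. On wall $i$ it has mean $1-2A_i/\alpha_r+O(n^{-2})$ and variance $O(1/n)$.

The walk is a simple random walk on $\mathbb Z/2n\mathbb Z$, folded in the case of the tie. For $l\le R=O(n^2)$, its $l$-step transition probabilities are at most $C(1+l)^{-1/2}$. By the local limit theorem, at sites of the right parity they equal
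$$\frac{v\deg(p')}{2n}\big(\mathsf p_\sigma(y,y')+o(1)\big),\qquad\sigma=\frac{v^2l}{4n^2},$$
uniformly for $\sigma$ bounded below. This $\sigma$ is exactly the increment of $1/\tau$.

Write $\hat w=(\mathbb E\hat w)(1+\eta)$, and first expand the product of the means around $1$. The term with $k$ wall visits in $l$ steps is at most $C^{k+1}(1+l)^{-1/2}/\Gamma(\frac{k+1}2)$. One level corresponds to $|d\tau|/\tau\sim v/(n\alpha_r)$, and each wall has a site on every second level. So this term is a Riemann sum for the $k$-th iterate of the drift part of $\mathcal V$. The weighted transition kernel therefore obeys the same upper bound and local limit, with $\mathsf p$ replaced by the propagator of (3.1) without noise.

Next expand in the independent centered variables $\eta$. In the squared $L^2$ norm of the term of degree $k$, bound one copy of each kernel by its supremum, and sum the other copies by the Chapman–Kolmogorov relation. The result is at most
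$$Cn\,(C/n)^k\sum_{l_0+\dots+l_k=R-r'}\ \prod_{i=0}^k(1+l_i)^{-1/2}\le\frac{C^{k+1}}{\Gamma(\frac{k+1}2)}.$$
The same estimate shows that terms with some $l_i\le\iota n^2$ are uniformly negligible as $\iota\to0$. On the remaining terms the rescaled kernels converge uniformly, and wall sites contribute $O(1/n)$.

A bulk site occupies $dy=v/n$, and $(v/n)\eta$ has variance asymptotic to $dy\,|d\tau|/\tau$. So the kernels converge in $L^2$ to those of the Wiener chaos expansion of (3.1).

Finally we use [CSZ, Theorem 2.3]. A polynomial chaos in independent standardized variables with uniformly integrable squares converges in law to the corresponding Wiener chaos, provided its kernels converge in $L^2$ with uniformly small tails. The standardized $\eta$ have bounded fourth moments, so this applies. ∎

### 4.5 Conclusion

*Proof of Theorem 1.1 and Theorem 1.3(ii).* Let $0<\theta<\theta_*$, and let $\psi$ be the digamma function. For fixed $n$ and $\varepsilon\to0$,
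$$\mathfrak c(\alpha_r)-\mathfrak c(\alpha_{r+2})=2\varepsilon\sum_k\frac{q^{k\alpha_r/2}}{1-q^k}=2\log\frac1\varepsilon-2\psi(\alpha_r/2)+o(1).$$
Summed over even $r<r'$, the logarithms cancel the power of $\varepsilon$ in $Y(r',0)$. Since $\psi(z)=\log(z-\frac12)+\frac1{24z^2}+O(z^{-3})$, as $n\to\infty$ we have
$$\sum_{r<r',\ r\ \mathrm{even}}2\psi(\alpha_r/2)+\sum_{r<r'}\log\bar w_r\longrightarrow\frac{T-T'}{24}-\frac12\log\frac T{T'} .$$

By Lemma 4.4, every limit point of $\mathbb EY(0,0)^\theta/\mathbb EY(r',0)^\theta$ as $\varepsilon\to0$ lies between the extrema over $\varpi$ of $\mathbb EZ_\varpi(0)^\theta/\mathbb EZ_\varpi(r')^\theta$. Now let $n\to\infty$. On the polymer side, use Lemma 4.5, the weak compactness of the probability measures on $I$, and (3.2). On the other side, use Propositions 2.2 and 4.2.

We conclude that $M(\theta,T)$ lies between the infimum and the supremum over $\varpi$ of
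$$M(\theta,T')\,e^{\theta(T-T')/24}\Big(\frac T{T'}\Big)^{\gamma(\theta)}\frac{\mathbb Ef(T,0)^\theta}{\mathbb Ef(T',0)^\theta}.$$
Let $\tau_0\to0$ and apply Lemma 4.3. It follows that
$$M(\theta,T)=\mathcal C(\theta)\,T^{\gamma(\theta)}\,\mathbb Ee^{\theta h(T)} \tag{4.10}$$
for a constant $\mathcal C(\theta)\ge0$ independent of $T$. Since $W(T)\to1$ in $L^2$ as $T\to0$, this constant is the limit in the statement.

It remains to prove that $\mathcal C(\theta)>0$. We let $T\to\infty$ and isolate the first term of the Fredholm series, as Das and Tsai [DT] did on the line. Let $D_2(s)$ equal $\operatorname{tr}\mathsf H_s\mathsf H_s^*$ for the ring and $\frac12(\operatorname{tr}\mathsf H_s^2-(\operatorname{tr}\mathsf H_s)^2)$ for the tie.

Take $\delta=\theta/3$ and $K=\frac1{2\pi}\int|e^{\Psi(\delta+\mathrm i\omega)}|\,d\omega$. The Fredholm series and the limit of (4.6) give, with $C$ independent of $T$,
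$$|1-D(\mathsf H_s)-D_2(s)|\le C\min\big(K^4e^{-4\delta s},K^2e^{-2\delta s}\big).$$
By (4.5), the contribution of this remainder to $M$ is at most $C\,\mathbb EK^3\le Ce^{T\theta^3/54}$ for $T\ge1$.

For the main term, use $\operatorname{tr}\mathsf H_s\mathsf H_s^*=\int_s^\infty(y-s)|\mathcal A(y)|^2dy$ and $\operatorname{tr}\mathsf H_s=\frac12\int_s^\infty\mathcal A(y)\,dy$. Plancherel's theorem gives
$$\theta\int_{\mathbb R}e^{\theta s}D_2(s)\,ds=\frac1{2\pi\theta}\int_{\mathbb R}\big|e^{\Psi(\theta/2+\mathrm i\omega)}\big|^2\Big(\frac{2\omega^2}{\theta^2+4\omega^2}\Big)^{2-\beta}d\omega .$$
The mean of the squared modulus is $e^{T\theta^3/24-T\theta\omega^2/2}$ times a positive continuous function of $\omega$. That function does not depend on $T$ and is at most $e^{C(1+|\omega|)}$. Laplace's method gives
$$M(\theta,T)\sim c\,T^{\beta-5/2}e^{T\theta^3/24},\qquad c>0 .$$
Hence $\mathcal C(\theta)>0$, and (4.10) yields both (1.2) and Theorem 1.3(ii). A moment generating function which is finite on an open interval determines the law. ∎

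*Proof of Theorem 1.2 and Theorem 1.3(i).* Make the substitution
$$(\theta,T,v,u_i)\mapsto(\theta/v,\ v^3T,\ 1/v,\ u_i/v),\qquad(\rho,\zeta,s)\mapsto(v\rho,\ \zeta/v,\ vs).$$
It preserves $N$, $\mathfrak m$, $\gamma$ and the condition $\theta<\theta_*$. By Brownian scaling it preserves the law of $\Psi$. It changes $\mathsf H_s$ only by a unitary dilation, so it preserves $M$.

The ratio in (1.2) equals $\lim_{T'\to0}(T'/T)^{\gamma(\theta)}M(\theta,T)/M(\theta,T')$, so it is preserved as well. This proves the duality in both geometries. Both $\mathfrak m$ and $\gamma$ are symmetric in $u_1,u_2$, which proves the exchange of boundary parameters.

On the ring $\mathbb EW=1$ for all parameters. The duality therefore gives $\mathbb Ee^{vh(T;v)}=e^{v^3T/24}$, which is Theorem 1.3(i). ∎
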